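# CONVERGENCE AND FAILURE OF OPTIMALLY CONDITIONED RANK TWO UPDATES ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Davidon's optimally conditioned quasi-Newton update may leave the convex class, and Schnabel proposed keeping it inside. We show that, with a Wolfe line search, this restriction decides whether the method is globally convergent on convex functions. For any Wolfe constants, Davidon's update can converge to a nonstationary point of a $C^\infty$ convex function with bounded level sets, or of a strongly convex function with Lipschitz gradient. The restricted update, although it may select the DFP update, minimizes every convex function with locally Lipschitz gradient and bounded level sets. If the Hessian is continuous and positive definite on the initial level set and Hölder continuous at the solution, both methods converge Q-superlinearly from any positive definite starting matrix, provided the sufficient decrease constant is below $1/2$ and acceptable unit steps are taken. The convergence theorems concern the updates without Davidon's projections.

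## 1. Introduction

A quasi-Newton method for minimizing $f:R^n\to R$ keeps a symmetric positive definite (s.p.d.) matrix $H$ and steps from $x$ to $\bar x=x+s$, where $s=-\lambda Hg$, $g=\nabla f(x)$ and $\lambda>0$. With $y=\bar g-g$, the Broyden family of updates is

$$\bar H=H+\frac{ss^T}{b}-\frac{Hyy^TH}{a}+\phi a\Big[\frac sb-\frac{Hy}a\Big]\Big[\frac sb-\frac{Hy}a\Big]^T,\tag{1.1}$$

$$a=\langle y,Hy\rangle,\qquad b=\langle s,y\rangle,\qquad c=\langle s,H^{-1}s\rangle .$$

The convex class $\phi\in[0,1]$ runs from the DFP update ($\phi=0$) to the BFGS update ($\phi=1$). We require each step to satisfy the Wolfe conditions

$$f(\bar x)\le f(x)+\beta_1\langle g,s\rangle,\qquad \langle\bar g,s\rangle\ge\beta_2\langle g,s\rangle,\qquad 0<\beta_1<\beta_2<1.\tag{1.2}$$

The strong Wolfe conditions also ask that $|\langle\bar g,s\rangle|\le\beta_2|\langle g,s\rangle|$.

Davidon (1975) chose $\phi$ to minimize the condition number $K$ of $H^{-1/2}\bar HH^{-1/2}$ among s.p.d. $\bar H$. This optimally conditioned (OC) update can fall on either side of the convex class. Schnabel (1976) proved that the best conditioned member of the convex class (OCX) has $K(\mathrm{OCX})<\frac{32}{27}K(\mathrm{OC})$. He recommended using OCX, with a switch to BFGS when $K(\mathrm{BFGS})$ is within a tolerance of $K(\mathrm{OC})$. We call this rule OCS, and take the test to be $K(\mathrm{BFGS})\le A\,K(\mathrm{OC})$ for a fixed $A>1$. His case for the restriction rested on experience and on the theory then available for the convex class. It left open whether any of these rules converges, and whether leaving the convex class does any harm.

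The later theory that we know does not answer these questions. With exact line searches the choice of $\phi$ does not affect the iterates (Dixon (1972)). Under (1.2), Powell (1976) proved that BFGS converges on convex functions, and Byrd, Nocedal and Yuan (1987) extended this to updates in the convex class that stay uniformly away from DFP. But OCX is exactly DFP whenever $c<b$, and DFP can fail even on strongly convex $C^2$ functions (Liu, Wang, Wen, Yuan and Zhang (2026)). The superlinear results of Griewank and Toint (1982) and Rodomanov and Nesterov (2021) are local and concern the convex class. Zhang and Tewarson (1988) and Byrd, Liu and Nocedal (1992) go beyond BFGS under restrictions on the parameter. Liu and Han (2001) prove global convergence for the Dennis–Wolkowicz update, a different rule which can also come close to DFP.

We prove three theorems.

1. The OC method can converge to a nonstationary point of a smooth convex function, although every step satisfies the strong Wolfe conditions and no acceptable unit step is refused (Theorem 3.2).
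2. The OCX and OCS methods minimize every convex function with locally Lipschitz gradient and bounded level sets. This holds for a class of updates strictly larger than that of Byrd, Nocedal and Yuan (Theorem 3.4).
3. If the Hessian is continuous and positive definite on the bounded initial level set, all three methods converge R-linearly. They converge Q-superlinearly if also the Hessian is Hölder continuous at the solution, $\beta_1<1/2$, and acceptable unit steps are taken (Theorem 3.7).

Section 2 collects the algebra of the updates. Section 3 proves the three theorems, and Section 4 discusses their consequences and limits. Throughout, $n\ge3$, $H_0$ is s.p.d., and we assume that no gradient $g_k$ vanishes.

## 2. The Optimally Conditioned Updates

Write $B=H^{-1}$ and

$$\alpha=\frac ab,\quad \gamma=\frac cb,\quad \mu=\alpha\gamma-1,\quad M=\max\{\alpha,\gamma\},\quad \delta=\frac{\det\bar H}{\det H}.$$

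By the Cauchy–Schwarz inequality $\mu\ge0$, so $M\ge1$ and $\alpha,\gamma\in[1/M,M]$. If $\mu=0$ all the updates coincide, and we set $\phi=1$. For the step, write

$$p=-\langle g,s\rangle,\qquad \rho=b/p,\qquad N=\langle g,Hg\rangle .$$

Then $\lambda=\rho\gamma$ and $N=p/\lambda$, and (1.2) gives $\rho\ge1-\beta_2$. A subscript $k$ refers to iteration $k$.

The well known inverse form of (1.1) is

$$\bar B=B+\frac{yy^T}b-\frac{Bss^TB}c+\theta c\Big[\frac yb-\frac{Bs}c\Big]\Big[\frac yb-\frac{Bs}c\Big]^T,\qquad \theta=\frac{1-\phi}{1+\phi\mu}.\tag{2.1}$$

Thus interchanging $H$ with $B$ and $s$ with $y$ interchanges $\alpha$ with $\gamma$, $\phi$ with $\theta$, and $\delta$ with $1/\delta$. We call this duality.

**Lemma 2.1** Let $W$ be s.p.d. with $Wy=s$. After a linear change of variables and a common scaling of $s,y,g$, we have $W=I$, $s=y=e_1$ and

$$H=\begin{pmatrix}\alpha&u^T\\u&S+uu^T/\alpha\end{pmatrix},\qquad \bar H=\begin{pmatrix}1&0\\0&S+\phi uu^T/\alpha\end{pmatrix},\qquad \mu=\frac{\langle u,S^{-1}u\rangle}\alpha,\tag{2.2}$$

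with $S$ s.p.d. Moreover, for any s.p.d. update (1.1),

$$\delta=\frac{1+\phi\mu}\alpha=\frac\gamma{1+\theta\mu},\qquad \frac{\bar N}N=(1-\rho)^2\gamma+\frac{\mu\delta}\gamma .\tag{2.3}$$

The matrix $B\bar H$ has $n-2$ unit eigenvalues, and the other two have product $\delta$ and sum $\gamma+\alpha\delta$.

**Proof** The scalars $\alpha,\gamma,\delta,\rho,\bar N/N$ are invariant under the normalization. Let $S$ be the Schur complement of $H_{11}=\alpha$. Substitution in (1.1) gives $\bar H$. Block inversion gives $Be_1=(\gamma,-S^{-1}u/\alpha)$ and the formula for $\mu$.

Since $b>0$, some such $W$ always exists. Taking determinants in (2.2) gives $\delta$. From $g=-Be_1/\lambda$ we obtain

$$N=\gamma/\lambda^2,\qquad \bar g=\big(1-1/\rho,\ S^{-1}u/(\alpha\lambda)\big),\tag{2.4}$$

and hence $\bar N/N$. Finally, $\bar H-H$ has rank at most two, and (1.1) gives $\operatorname{tr}(B\bar H)=n-1+\gamma+\phi\mu$. ∎

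Davidon's choice is $\phi=(\gamma-1)/\mu$ if $1/\alpha+1/\gamma\le2$, and the symmetric rank one value $\phi=1/(1-\alpha)$ otherwise. The OCX update is OC if $\alpha,\gamma\ge1$, DFP if $\gamma<1$, and BFGS if $\alpha<1$ (Schnabel (1976), Theorems 2.6 and 3.5). By (2.3),

$$\delta_{\rm OC}=\begin{cases}\gamma/\alpha,&1/\alpha+1/\gamma\le2,\\ (1-\gamma)/(\alpha-1),&\text{otherwise},\end{cases}\qquad \delta_{\rm OCX}=\frac{\max\{1,\gamma\}}{\max\{1,\alpha\}}.\tag{2.5}$$

Both rules are therefore unchanged by duality.

**Lemma 2.2** The OC and OCX updates have the following properties.

i) If $\alpha,\gamma\ge1$, then $0\le\phi\le1/\alpha$ and $0\le\theta\le1/\gamma$.

ii) If $\gamma<1$, then $1/(2\alpha-1)\le\delta\le1/\alpha$, and so $\phi\mu\le0$.

iii) In all cases $M^{-2}\le\delta\le M^2$. This also holds throughout the convex class.

**Proof** In i), if $\mu>0$ then $\alpha\phi=(\alpha\gamma-\alpha)/(\alpha\gamma-1)\in[0,1]$, and dually for $\theta$. If $\mu=0$ then $\alpha=\gamma=1$.

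In ii), the first line of (2.5) applies when $\alpha/(2\alpha-1)\le\gamma<1$, and the second when $1/\alpha\le\gamma<\alpha/(2\alpha-1)$. Substituting the endpoints gives the bounds.

Part iii) follows from (2.5), ii) and duality, since $2M-1\le M^2$. In the convex class, $1/\alpha\le\delta\le\gamma$. ∎

## 3. The Convergence Obtained From Optimal Conditioning

### 3.1 Failure outside the convex class

As in Dai (2002) and Liu et al. (2026), we prescribe the iterates first and fit a function to them afterwards. The iterates lie in a plane with coordinates $(\xi,z)$, and $\partial f/\partial z=-1$ at all of them. The method learns nothing about curvature in the $z$ direction. We show that optimal conditioning can nevertheless drive the corresponding part of $H$ to zero.

**Lemma 3.1** Let $R>1$, and suppose that

$$H=h\begin{pmatrix}1\\ \pi\end{pmatrix}\begin{pmatrix}1\\ \pi\end{pmatrix}^T+\begin{pmatrix}0&0\\0&e\end{pmatrix},\quad g=\begin{pmatrix}v\\-1\end{pmatrix},\quad h>0,\quad r=\pi-v>0,\quad e=(R^2-1)hr^2.\tag{3.1}$$

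Given a number $\gamma>0$, put $\alpha=R^2/\gamma$, let $\delta=\delta_{\rm OC}$ be given by (2.5), and put $\sigma=\sqrt\delta/\gamma$. Assume $\sigma<1$. Take

$$\lambda=(1-\sigma)\gamma,\qquad \bar g=(v+Y,-1),\qquad Y=(1-\sigma)R^2r.$$

Then $a/b=\alpha$, $c/b=\gamma$, $\rho=1-\sigma$, and $s=\ell(1,\bar\pi)$ with $\ell=\lambda hr$ and $\bar\pi=v+R^2r$. After the OC update, (3.1) holds again with this $\bar\pi$ and

$$\bar h=h/\alpha,\qquad \bar e=\alpha\delta e,\qquad \bar r=\sigma R^2r .$$

**Proof** We have $-Hg=(hr,\ hr\pi+e)=hr(1,\bar\pi)$. Hence $p=\ell R^2r$, $b=\ell Y$, $a=hY^2$ and $c=\lambda p$, which give the three ratios. The equation $\bar Hy=s$ says that the first column of $\bar H$ is $(h/\alpha)(1,\bar\pi)$. Since $\det H=he$, it follows that $\bar e=\alpha\delta e$. Finally, $\bar r=\bar\pi-v-Y=\sigma R^2r$, and $(R^2-1)\bar h\bar r^2=\alpha\sigma^2\gamma^2e=\bar e$. ∎

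**Theorem 3.2** Let $n\ge3$ and $0<\beta_1<\beta_2<1$. There exist $f:R^n\to R$ with Lipschitz gradient and bounded level sets, a point $x_0$, an s.p.d. $H_0$ and step lengths $\lambda_k$ such that, for the OC method,

a) every step satisfies the strong Wolfe conditions;

b) $\lambda_k=1$ whenever the unit step satisfies (1.2);

c) $x_k$ converges to a point at which $\|\nabla f\|\ge1$.

The function can be chosen to be either (I) convex and $C^\infty$, or (II) strongly convex.

**Proof** *The iterates.* Fix $R\ge\max\{10,1/\beta_2\}$. Start from $x_0=0$ and (3.1) with $v=0$, $h=\pi=1$. In the remaining coordinates $x''\in R^{n-2}$, let $H_0$ be the identity. These components of the steps and gradients will vanish, so $H_k$ stays block diagonal. We use Lemma 3.1 in three ways:

| step | $\gamma$ | $\delta$ | $\sigma$ | $\lambda$ | $\bar e/e$ |
|---|---|---|---|---|---|
| short | $2/3$ | $\gamma^2/R^2$ | $1/R$ | $<2/3$ | $2/3$ |
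| unit | $R/(R-1)$ | $\gamma^2/R^2$ | $1/R$ | $1$ | $\le10/9$ |
| long | $\ge2R^2$ | $\dfrac{\gamma-1}{1-R^2/\gamma}\in[\gamma,2\gamma]$ | $\le1/R$ | $>2$ | $\le2R^2$ |

Short and unit steps use the first line of (2.5), and long steps use the second.

A cycle consists of $m$ short steps, then one unit step, then one long step. We fix $m$ so large that $\frac{20}9R^2(\frac23)^m\le\frac12$. If $E_j$ is the value of $e$ at the start of cycle $j=1,2,\dots$, then $E_j\le2^{1-j}E_1$. It remains to choose $\gamma$ in the long steps.

For (I), let $D$ be the product of the values of $\delta$ in the first $m+1$ steps of a cycle. Then $D\le4/(729R^2)$. In cycle $j$ we require the long step to have $\delta=D^{-1}(j/(j+1))^4$. This number exceeds $4R^2$, so by continuity it is attained for some $\gamma\in[2R^2,D^{-1}]$. Then $\det H=j^{-4}\det H_0$ at the start of cycle $j$.

For (II), let $\alpha$ in the long step be the reciprocal of the product of the other values of $\alpha$ in the cycle. This is less than $1/2$, as required. Then $h$ is periodic.

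In both cases $\gamma_k$ stays in a compact subset of $(0,\infty)$, so $h,e,r$ change by bounded factors within a cycle. Write $\asymp$ for equality up to factors bounded independently of $k$. Since $\ell_k\asymp\sqrt{h_ke_k}$ and $Y_k\asymp r_k\asymp\sqrt{e_k/h_k}$, for $k$ in cycle $j$ we have

$$\text{(I)}\quad \ell_k\asymp j^{-2},\quad Y_k\asymp r_k\asymp j^2E_j;\qquad\qquad\text{(II)}\quad \ell_k\asymp Y_k\asymp r_k\asymp\sqrt{E_j}.\tag{3.2}$$

Therefore $\xi_k$ increases to a finite limit $\xi_\infty$, and $v_k$ and $\pi_k$ converge. So does $z_k$, because $z_{k+1}-z_k=\ell_k\pi_{k+1}$.

*The function.* Choose a nondecreasing $C^\infty$ function $\chi$ on $[0,1]$ with

$$\chi(0)=0,\quad\chi(1)=1,\quad\chi(\tfrac12)<1-\beta_2,\quad \int_0^1\chi\le1-\beta_1.$$

In (I) let $\chi$ be constant near both endpoints. In (II) let $\chi'>0$ on $[0,1]$. Define $w$ by $w(0)=0$ and

$$w'(\xi_k+t\ell_k)=v_k+Y_k\chi(t),\qquad 0\le t\le1 .$$

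Extend $w'$ continuously outside $[0,\xi_\infty)$, with slope $0$ in (I) and slope $1$ in (II). Let $\Psi(x)=\psi(\|x\|)$, where $\psi\ge0$ is smooth and convex, $\psi''=1$ for large arguments, and $\Psi$ vanishes on a ball containing all the iterates.

In (I) put

$$f(x)=w(\xi)-z+\Psi(x).$$

By (3.2), $Y_k/\ell_k^{\,i}\to0$ for every $i$. Thus all derivatives of $w'$ tend to zero at $\xi_\infty$, and $w$ is $C^\infty$. The function $f$ is convex, has bounded Hessian and grows quadratically.

In (II), $w''$ lies almost everywhere between two positive constants. Define $Z$ by $Z(0)=0$ and

$$Z'(\xi_k+t\ell_k)=\pi_{k+1}+(\pi_k-\pi_{k+1})(1-t)(1-3t),$$

extending $Z'$ continuously by constants. The polynomial has integral zero over $[0,1]$, so $Z(\xi_k)=z_k$. Since $\pi_{k+1}-\pi_k=(R^2-1)r_k\asymp\ell_k$, the function $Z'$ is bounded and Lipschitz. With $Q(t)=\sqrt{1+t^2}-1$, put

$$f(x)=w(\xi)-z+\varepsilon Q(z-Z(\xi))+\tfrac12\|x''\|^2+\Psi(x).$$

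The Hessian of the first three terms in $(\xi,z)$ is, almost everywhere,

$$(w''-\varepsilon Q'Z'')\begin{pmatrix}1&0\\0&0\end{pmatrix}+\varepsilon Q''\begin{pmatrix}-Z'\\1\end{pmatrix}\begin{pmatrix}-Z'\\1\end{pmatrix}^T .$$

Here $|Q'|\le1$ and $0<Q''\le1$. For small $\varepsilon>0$ this matrix is therefore bounded, positive semidefinite, and uniformly positive definite on bounded sets. The Hessian of $\Psi$ is bounded, and is uniformly positive definite outside a ball. Hence $f$ is strongly convex with Lipschitz gradient. We also require $\varepsilon<1-\beta_2-\chi(\frac12)$.

*The line search.* In both cases $f(x_k)=w(\xi_k)-z_k$ and $\nabla f(x_k)=(v_k,-1,0)$. So the sequence is a run of the OC method on $f$, and c) holds. Since $b_k\le p_k$,

$$f(x_{k+1})-f(x_k)=-p_k+b_k\int_0^1\chi\le-\beta_1p_k,\qquad |\langle g_{k+1},s_k\rangle|=\sigma_kp_k\le\beta_2p_k .$$

This proves a).

For b), parametrize the search ray by $\xi$. Along it $w(\xi)-z$ has slope $w'(\xi)-\pi_{k+1}$, which starts at $-R^2r_k$. The unit step advances $\xi$ by $h_kr_k$.

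At a long step, the unit trial point lies in the first half of the segment from $x_k$ to $x_{k+1}$. There the $Q$ term, if present, changes the slope by at most $\varepsilon R^2r_k$. The slope of $f$ is thus at most $-(1-\chi(\frac12)-\varepsilon)R^2r_k<-\beta_2R^2r_k$, with $\varepsilon=0$ in (I). The second condition of (1.2) fails.

A short step is followed by a short or unit step. Hence

$$\ell_k\le\tfrac23h_kr_k,\qquad \ell_{k+1}\le h_{k+1}r_{k+1}\le\tfrac1{15}h_kr_k,\qquad Y_{k+1}=(R-1)R^2r_k\ge9R^2r_k .$$

At least a quarter of the unit step therefore lies beyond $\xi_{k+2}$. Over the unit step, $w(\xi)-z$ increases by at least $(-1+\frac94)R^2r_k\cdot h_kr_k>0$. The other terms of $f$ are nonnegative and vanish at $x_k$. The first condition of (1.2) fails. ∎

The factor $\bar e/e=1+\phi\mu$ is at least $1$ in the convex class, so the failure is caused by negative values of $\phi$. They need not be large: the short steps have $\phi=-1/(3(R^2-1))$, and $R$ can be increased at will.

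### 3.2 Global convergence in the convex class

We now consider all updates satisfying, for a fixed $\tau\in(0,1]$,

$$0\le\theta_k\le1,\qquad 1-\theta_k\ge\tau\,(1-b_k/c_k).\tag{3.3}$$

The class of Byrd, Nocedal and Yuan is $0\le\theta_k\le1-\tau$. Condition (3.3) includes it, and admits the whole convex class whenever $c_k\le b_k$. By Lemma 2.2 i), OCX and OCS satisfy (3.3) with $\tau=1$.

We use Powell's (1976) idea of comparing the trace and determinant of $B_k$. DFP steps spoil the linear bound on the trace on which his argument rests. We compensate by showing that $N_k$ must fall whenever the matrices stay nearly constant.

**Lemma 3.3** Let $f$ be convex and differentiable, let the steps satisfy (1.2), and put $\varepsilon=\beta_1/8$. There is an integer $m$, depending only on $\beta_1$ and $\beta_2$, with the following property. If the eigenvalues of $B_kH_j$ lie in $[(1+\varepsilon)^{-1},1+\varepsilon]$ for $k\le j\le k+m$, then $N_j\le N_k/2$ for some $j$ with $k<j\le k+m$.

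**Proof** Let $\nu=\beta_1(1-\beta_2)/16$ and $m=\lceil288/\nu^2\rceil+2$. By changing variables and scaling, assume $k=0$, $H_0=I$ and $\|g_0\|=1$. If the conclusion fails, then $\|g_j\|\ge\frac12$ for $0\le j\le m$.

For $j<m$, both $y_j=B_{j+1}s_j$ and $-\lambda_jg_j=B_js_j$ lie within $\varepsilon\|s_j\|$ of $s_j$. Each therefore makes an angle of at most $\arcsin\frac18$ with $s_j$. In particular $p_j\ge\frac12\|g_j\|\|s_j\|$. Together with $(1-\beta_2)p_j\le b_j\le2\|s_j\|^2$, this gives $p_j\ge(1-\beta_2)\|g_j\|^2/8$.

Let $i<j\le m$, and suppose that $\|g_l\|\ge\frac12\|g_i\|$ for $i\le l<j$. With sums over these $l$, (1.2) and convexity give

$$\beta_1\sum p_l\le f(x_i)-f(x_j)\le-\Big\langle g_i,\sum s_l\Big\rangle\le\langle g_i,g_i-g_j\rangle+\varepsilon\|g_i\|\sum\|s_l\|.$$

The last term is at most $4\varepsilon\sum p_l=\frac12\beta_1\sum p_l$. Hence

$$\nu\sum_{l=i}^{j-1}\|g_l\|^2\le\|g_i\|^2-\langle g_i,g_j\rangle.\tag{3.4}$$

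With $i=0$ this gives $\nu\sum_{l<j}\|g_l\|^2\le1+\|g_j\|\le3\|g_j\|$. It follows that $\|g_j\|\ge\nu j/12$, and that

$$\|g_{j+1}\|\ge\frac\nu3\|g_j\|^2\ge\frac{\nu^2j}{36}\|g_j\|\qquad(j<m).$$

Now take $i=m-2$. For $j=i$ and $j=i+1$ we have $\|g_{j+1}\|\ge8\|g_j\|$, so the angle between $g_{j+1}$ and $y_j$ is at most $\arcsin\frac18$. The angle between $g_{j+1}$ and $-g_j$ is then at most $3\arcsin\frac18$. Thus the angle between $g_{i+2}$ and $g_i$ is at most $6\arcsin\frac18<60^\circ$. This gives $\langle g_i,g_{i+2}\rangle\ge32\|g_i\|^2$, contradicting (3.4). ∎

**Theorem 3.4** Let $f:R^n\to R$ be convex with locally Lipschitz gradient, and let $\{x:f(x)\le f(x_0)\}$ be bounded. If the steps satisfy (1.2) and the updates satisfy (3.3), then $f(x_k)\to\min f$. In particular this holds for the OCX and OCS methods.

**Proof** Suppose not. Since $f(x_k)$ decreases and the level set is bounded, convexity gives $\|g_k\|\ge\varepsilon_0>0$ for all $k$. The gradients are also bounded above, and $\sum p_k<\infty$ by (1.2).

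Let $L$ be a Lipschitz constant for $\nabla f$ near the level set. Then $\|y_k\|^2\le Lb_k$. For $C^2$ functions this follows from $y_k=Gs_k$ with $0\preceq G\preceq LI$, and in general it follows by mollification.

Put $t_k=\operatorname{tr}B_k$, $q_k=\|B_ks_k\|^2/c_k$ and $\kappa=(1-\beta_2)\varepsilon_0^2$. Then

$$\frac{\kappa\gamma_k}{p_k}\le q_k=\frac{\|g_k\|^2}{N_k}\le t_k.\tag{3.5}$$

Call step $k$ *calm* if $\mu_k\le\varepsilon_1$ and $|\log\gamma_k|\le\varepsilon_1$. As $\varepsilon_1\to0$, the eigenvalues of $B_kH_{k+1}$ at calm steps tend uniformly to $1$, by Lemma 2.1. Fix $\varepsilon_1\le\log2$ so small that any $m$ consecutive calm steps satisfy the hypothesis of Lemma 3.3.

Take a large $k_0$ and any $k_1>k_0$. Unmarked sums below are over $k_0\le k<k_1$. Let $J$ be the number of steps in this range that are not calm, and put

$$\ell_k=\sqrt{(1-\theta_k)\gamma_k},\qquad \Gamma=\sum\ell_k,\qquad X=\sum(1+\sqrt{q_k}),$$

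$$T=\max\{1,t_{k_0},\dots,t_{k_1}\},\qquad \eta=\sum_{k\ge k_0}p_k .$$

Constants $C$ are independent of both $k_0$ and $k_1$. Constants $C'$ are independent of $k_1$.

*The trace.* By (2.1) and $|\langle y,Bs\rangle|/b\le\sqrt{L\gamma q}$,

$$t_{k+1}\le t_k+L+L\gamma_k+2\sqrt{L\gamma_kq_k}-(1-\theta_k)q_k .$$

If $\gamma_k\ge2$, then $1-\theta_k\ge\tau/2$. Also $\gamma_k/q_k\to0$ by (3.5). So for large $k_0$ the two terms containing $\gamma_k$ total at most $\frac12(1-\theta_k)q_k$. If $\gamma_k<2$, they total at most $C(1+\sqrt{q_k})$. In either case

$$t_{k+1}\le t_k+C(1+\sqrt{q_k})-\frac{\kappa\ell_k^2}{2p_k}.$$

Summing, and using $\Gamma^2\le\eta\sum\ell_k^2/p_k$, we find

$$T+\Gamma^2/\eta\le CX+C'.\tag{3.6}$$

*The determinant.* By (3.3), $\ell_k^2\ge\tau(\gamma_k-1)$. Since $\gamma-1\ge(\log\gamma)^2$ for $\gamma\ge1$, we have $\log_+\gamma_k\le\ell_k/\sqrt\tau$. Then (2.3) gives

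$$\sum\big[\log(1+\theta_k\mu_k)+|\log\gamma_k|\big]=\log\frac{\det B_{k_1}}{\det B_{k_0}}+2\sum\log_+\gamma_k\le n\log T+C\Gamma+C'.$$

A step that is not calm has $|\log\gamma_k|>\varepsilon_1$, or $\theta_k\mu_k>\varepsilon_1/2$, or else $\theta_k\le\frac12\le\gamma_k$. In the last case $\ell_k\ge\frac12$. Therefore

$$J\le C(\Gamma+\log T)+C'.\tag{3.7}$$

*The calm steps.* Call $k\in[k_0,k_1)$ *terminal* if $k+m\ge k_1$, or if one of the steps $k,\dots,k+m-1$ is not calm. There are at most $m(J+1)$ terminal indices. From any $k$, repeated use of Lemma 3.3 leads to a terminal $j\ge k$ with $N_j\le2^{-(j-k)/m}N_k$. Summing a geometric series for each terminal $j$ and using (3.5), we obtain

$$\sum\sqrt{q_k}\le C\sum N_k^{-1/2}\le C\sum_{j\ \rm terminal}N_j^{-1/2}\le C(J+1)\sqrt T .$$

For large $k_0$, every calm step has $q_k\ge\kappa/(2p_k)\ge1$. So

$$X\le J+2\sum\sqrt{q_k}\le C(J+1)\sqrt T.\tag{3.8}$$

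Now (3.6) and (3.8) give, in turn,

$$\sqrt T\le CJ+C',\qquad X\le(CJ+C')^2,\qquad \Gamma\le C\sqrt\eta\,J+C'.$$

Substituting in (3.7),

$$J\le C\sqrt\eta\,J+C\log(J+1)+C'.$$

Fix $k_0$ so large that $C\sqrt\eta\le\frac12$. Then $J$ stays bounded as $k_1\to\infty$, and hence so does $X$. This contradicts $X\ge k_1-k_0$. ∎

### 3.3 Superlinear convergence of optimal conditioning

Much of the local theory of the convex class rests on a theorem of Fletcher (1970): *if $\phi\in[0,1]$ and $W$ is s.p.d. with $Wy=s$, then each ordered eigenvalue of $W^{-1}\bar H$ lies between $1$ and the corresponding eigenvalue of $W^{-1}H$.* For the OC update we need a substitute. For s.p.d. $X,Y$, let $\nu_i$ be the eigenvalues of $Y^{-1}X$, and put

$$P(X,Y)=\sum_i\log_+\nu_i,\qquad d(X,Y)=\sum_i|\log\nu_i|=P(X,Y)+P(Y,X).$$

By Cauchy interlacing,

$$P(X,Y)=\max_V\ \log\frac{\det V^TXV}{\det V^TYV},\tag{3.9}$$

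where $V$ ranges over matrices of full column rank, and the empty matrix gives $0$. Thus $P$ and $d$ satisfy the triangle inequality. The metric $d$ is one of the invariant Finsler metrics studied by Bhatia (2003). It suits optimal conditioning because $d(H,\bar H)=\log K$ whenever the two eigenvalues in Lemma 2.1 lie on opposite sides of $1$.

**Lemma 3.5** Let $\bar H$ be the OC or OCX update. For every s.p.d. $W$ with $Wy=s$,

$$d(\bar H,W)\le d(H,W)-\omega(M),\qquad \omega(t)=\log\frac{t^2}{2t-1}.$$

**Proof** Use the form (2.2). The maximum (3.9) for $P(\bar H,I)$ is attained on eigenvectors of $\bar H$ orthogonal to $e_1$. Let $V$ contain their last $n-1$ components, as orthonormal columns. Put

$$S_V=V^TSV,\qquad m=\langle V^Tu,S_V^{-1}V^Tu\rangle/\alpha\ge0.$$

Then $P(\bar H,I)=\log[(1+\phi m)\det S_V]$. The compression of $H$ to the same subspace has determinant $(1+m)\det S_V$. Its compression to that subspace together with $e_1$ has determinant $\alpha\det S_V$. By (3.9),

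$$P(\bar H,I)-P(H,I)\le\log\frac{1+\phi m}{\max\{\alpha,1+m\}}.\tag{3.10}$$

Suppose $\alpha,\gamma\ge1$. Then $\phi\le1/\alpha$. With $\phi$ replaced by $1/\alpha$, the right side of (3.10) is largest at $m=\alpha-1$, where it equals $-\omega(\alpha)$. By duality, $P(I,\bar H)\le P(I,H)-\omega(\gamma)$. Since $\omega\ge0$ on $[1,\infty)$, adding the two inequalities proves the claim.

Suppose $\gamma<1$, so that $M=\alpha$. Then $\phi\le0$ or $u=0$, and the right side of (3.10) is at most $-\log\alpha$. Since $d(H,I)=2P(H,I)-\log\det H$, Lemma 2.2 ii) gives

$$d(\bar H,I)-d(H,I)\le-\log(\alpha^2\delta)\le-\omega(\alpha).$$

The case $\alpha<1$ is dual to this one. ∎

To handle the BFGS steps of OCS we also use

$$\Phi(X,Y)=\sum_i\log\frac{(1+\nu_i)^2}{4\nu_i}\ge0,$$

which is twice the S-divergence (Sra (2016)). Put $\Lambda=d$ for the OC and OCX methods, and $\Lambda=d+\Phi$ for OCS. Each term of $\Phi$ is a 1-Lipschitz function of $\log\nu_i$. Replacing $Y$ by $Y'$ moves each ordered $\log\nu_i$ by at most $d(Y,Y')$. Hence

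$$|\Lambda(X,Y)-\Lambda(X,Y')|\le(n+1)\,d(Y,Y').\tag{3.11}$$

**Lemma 3.6** Consider the OC, OCX or OCS method. Let $W_k$ be s.p.d. with $W_ky_k=s_k$, and suppose that $|1-\rho_k|\le1$ and $d(W_k,W_{k+1})\le\log2$ for all $k$. Put

$$F_k=\Lambda(H_k,W_k)-\Lambda(H_{k+1},W_k).$$

Then $F_k\ge0$, and for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that

$$M_k\ge1+\varepsilon\quad\text{implies}\quad1+\log M_k\le C_\varepsilon(F_k+F_{k+1}).$$

**Proof** At an OC or OCX step we have $F_k\ge\omega(M_k)$, by Lemma 3.5 and, for the term $\Phi$, Fletcher's theorem. This suffices, since $\omega$ is positive and increasing on $(1,\infty)$ and $\omega(t)\ge\log(t/2)$.

It remains to treat a BFGS step with $K(\mathrm{BFGS})\le A\,K(\mathrm{OC})\le A\,K(\mathrm{DFP})$. For both BFGS and DFP, the two eigenvalues in Lemma 2.1 enclose $1$, because $1-(\gamma+\alpha\delta)+\delta\le0$. So $(K+1)^2/K$ equals $\gamma(1+\alpha)^2$ for BFGS and $\alpha(1+\gamma)^2$ for DFP. As $K\le(K+1)^2/K\le4K$, we obtain $\alpha\le4A(1+\gamma)^2/\gamma$. Therefore

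$$M\le16A\max\{\gamma,1/\gamma\}.\tag{3.12}$$

Use (2.2) with $W=W_k$ and $\phi=1$, and let $m=\langle u,(I+S)^{-1}u\rangle/\alpha\in[0,\mu]$. Then

$$\det(I+H)=(1+\alpha+m)\det(I+S),\qquad \det(I+\bar H)=2(1+m)\det(I+S).$$

Also $\delta=\gamma$, and $d$ does not increase, by Fletcher's theorem. Computing the change in $\Phi$ gives

$$F_k\ge2\log\frac{1+\gamma+\zeta}{2\sqrt\gamma}\ge0,\qquad \zeta=\frac{\mu-m}{1+m}.\tag{3.13}$$

If $|\log\gamma|\ge\frac12\log(1+\varepsilon)$, the claim follows from (3.12) and (3.13).

Otherwise $M=\alpha\ge1+\varepsilon$ is bounded above by (3.12), and $\mu\ge\sqrt{1+\varepsilon}-1$. We need only bound $F_k+F_{k+1}$ away from zero. If $\gamma_{k+1}\le\frac12$, then $F_{k+1}\ge\log\frac98$, by Lemma 3.5 or (3.13). So suppose $\gamma_{k+1}>\frac12$.

By (2.2) and (2.4), $s_{k+1}$ is parallel to $v=(1-\rho,-u)$. We have

$$\langle v,\bar Bv\rangle\le1+\alpha,\qquad \langle v,W_{k+1}^{-1}v\rangle\ge\tfrac12\|u\|^2.$$

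The quotient of these two forms is $\gamma_{k+1}$, so $\|u\|^2\le4(1+\alpha)$. Now $\mu-m=\langle u,S^{-1}(I+S)^{-1}u\rangle/\alpha$, and the Cauchy–Schwarz inequality gives

$$\mu^2\le(\mu-m)\big(\mu+\|u\|^2/\alpha\big).$$

Hence $\zeta$ is bounded away from zero, and by (3.13) so is $F_k$. ∎

**Theorem 3.7** Let $f$ be convex and $C^2$. Suppose that $\{x:f(x)\le f(x_0)\}$ is bounded and that $\nabla^2f$ is positive definite on it. Apply the OC, OCX or OCS method from any s.p.d. $H_0$, with steps satisfying (1.2).

a) The iterates converge R-linearly to the minimizer $x^*$.

b) Suppose also that $\|\nabla^2f(x)-\nabla^2f(x^*)\|\le C\|x-x^*\|^\kappa$ near $x^*$, for some $\kappa>0$. Then $H_k$ and $H_k^{-1}$ are bounded, and $K\to1$ for the OC update and uniformly over the convex class. In particular, OCS selects BFGS at all but finitely many iterations.

c) If in addition $\beta_1<\frac12$, the unit step satisfies the strong Wolfe conditions for all large $k$. If it is taken whenever it does so, the convergence is Q-superlinear.

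For OCX and OCS, positive definiteness of $\nabla^2f$ is needed only at $x^*$.

**Proof** Let $W_k$ be the inverse of $\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $W_ky_k=s_k$. Strong convexity on the level set and $f(x_{k+1})\le f(x_k)$ give $\|s_k\|^2\le Cp_k\to0$. By uniform continuity of the Hessian, $d(W_k,W_{k+1})\to0$ and

$$f(x_{k+1})-f(x_k)=-p_k+\big(\tfrac12+o(1)\big)b_k.$$

Then (1.2) gives $1-\beta_2\le\rho_k\le2-2\beta_1+o(1)$. After discarding finitely many iterations, we may assume that

$$|1-\rho_k|\le\sigma=\max\{\beta_2,1-\beta_1\}<1$$

and that Lemma 3.6 applies. By (3.11),

$$d(H_k,W_k)+\sum_{j<k}F_j\le\Lambda(H_0,W_0)+(n+1)\sum_{j<k}d(W_j,W_{j+1})=o(k).\tag{3.14}$$

By (2.3) and Lemma 2.2 iii),

$$N_{k+1}/N_k\le\sigma^2M_k+M_k^3(M_k^2-1)\le M_k^5 .$$

The middle expression is at most $\sigma$ when $M_k\le1+\varepsilon$, for a suitable $\varepsilon>0$. Applying Lemma 3.6 at the other steps, we find for all $k$ that

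$$\log(N_{k+1}/N_k)\le\log\sigma+C(F_k+F_{k+1}).$$

With (3.14) this gives

$$\|g_k\|^2\le\|B_k\|N_k\le C\exp\big(d(H_k,W_k)\big)N_k\le\sigma^k\exp(o(k)),$$

which proves a).

Under the hypothesis of b), part a) gives $\sum d(W_k,W_{k+1})<\infty$. The left side of (3.14) is then bounded. So $H_k$ and $B_k$ are bounded and $F_k\to0$. Lemma 3.6 gives $M_k\to1$, and hence $\alpha_k,\gamma_k\to1$. By Lemma 2.2 iii), the two eigenvalues in Lemma 2.1 have product tending to $1$ and sum tending to $2$, for every update in question. This proves b).

For c), note that

$$\langle y_k-B_ks_k,\ H_k(y_k-B_ks_k)\rangle=b_k(\alpha_k+\gamma_k-2)=o(\|s_k\|^2).$$

With $G=\nabla^2f(x^*)$, it follows that $(B_k-G)s_k=o(\|s_k\|)$. This is the condition of Dennis and Moré (1974), and their argument completes the proof. The unit step $\hat s_k=-H_kg_k$ satisfies $g_k+G\hat s_k=o(\|\hat s_k\|)$. Thus $\|\hat s_k\|\asymp\|g_k\|$ and $-\langle g_k,\hat s_k\rangle\asymp\|g_k\|^2$, and Taylor's theorem gives

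$$\nabla f(x_k+\hat s_k)=o(\|g_k\|),\qquad f(x_k+\hat s_k)-f(x_k)=\big(\tfrac12+o(1)\big)\langle g_k,\hat s_k\rangle .$$

These imply the strong Wolfe conditions for large $k$, and Q-superlinear convergence when $\lambda_k=1$.

Finally, suppose the Hessian is positive definite only at a minimizer $x^*$. By Theorem 3.4, the OCX and OCS iterates enter a level set on which it is positive definite, and the argument applies from there. ∎

## 4. Summary and recommendations

Schnabel showed that confining optimal conditioning to the convex class costs less than a factor $32/27$ in the condition number. We have shown what is gained in return. With Wolfe steps the restricted update has the global convergence property that Powell proved for BFGS, and the unrestricted update does not, however accurate the Wolfe search is required to be. The restriction should therefore be made. Under the hypotheses of Theorem 3.7 b) we have also confirmed Schnabel's expectation that his rule eventually becomes BFGS.

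The two examples of Theorem 3.2 show that, for the OC update, Theorem 3.7 a) needs both of its conditions on the Hessian. Positive definiteness cannot be weakened to convexity, even for $C^\infty$ functions. Continuity cannot be weakened to a Lipschitz gradient, even for strongly convex functions.

Davidon's complete algorithm also projects $s$ and $y$ before updating, and it has its own step control. Our results concern his choice of $\phi$ with the ordinary $s$ and $y$ and Wolfe steps. We do not prove superlinear convergence for the projected updates, since the projected vectors need not satisfy a secant equation with the averaged Hessian.

## References

- Bhatia, R. (2003), "On the exponential metric increasing property," Linear Algebra and its Applications 375, 211-220.
- Byrd, R.H., Liu, D.C., and Nocedal, J. (1992), "On the behavior of Broyden's class of quasi-Newton methods," SIAM Journal on Optimization 2, 533-557.
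- Byrd, R.H., Nocedal, J., and Yuan, Y. (1987), "Global convergence of a class of quasi-Newton methods on convex problems," SIAM Journal on Numerical Analysis 24, 1171-1190.
- Dai, Y.-H. (2002), "Convergence properties of the BFGS algorithm," SIAM Journal on Optimization 13, 693-701.
- Davidon, W.C. (1975), "Optimally conditioned optimization algorithms without line searches," Mathematical Programming 9, 1-30.
- Dennis, J.E. and Moré, J.J. (1974), "A characterization of superlinear convergence and its application to quasi-Newton methods," Mathematics of Computation 28, 549-560.
- Dixon, L.C.W. (1972), "Variable metric algorithms: necessary and sufficient conditions for identical behavior of nonquadratic functions," Journal of Optimization Theory and Applications 10, 34-40.
- Fletcher, R. (1970), "A new approach to variable metric algorithms," The Computer Journal 13, 317-322.
- Griewank, A. and Toint, Ph.L. (1982), "Local convergence analysis for partitioned quasi-Newton updates," Numerische Mathematik 39, 429-448.
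- Liu, B., Wang, Z., Wen, Z., Yuan, Y., and Zhang, L. (2026), "On the nonconvergence of the DFP method," arXiv:2608.21708.
- Liu, G. and Han, L. (2001), "A study of the Dennis-Wolkowicz method on convex functions," Computational Optimization and Applications 19, 297-317.
- Powell, M.J.D. (1976), "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in Nonlinear Programming, SIAM-AMS Proceedings, Vol. IX, Cottle, R.W. and Lemke, C.E., eds.
- Rodomanov, A. and Nesterov, Y. (2021), "New results on superlinear convergence of classical quasi-Newton methods," Journal of Optimization Theory and Applications 188, 744-769.
- Schnabel, R.B. (1976), "Optimal conditioning in the convex class of rank two updates," Cornell University Technical Rept. TR 76-288.
- Sra, S. (2016), "Positive definite matrices and the S-divergence," Proceedings of the American Mathematical Society 144, 2787-2797.
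- Zhang, Y. and Tewarson, R.P. (1988), "Quasi-Newton algorithms with updates from the preconvex part of Broyden's family," IMA Journal of Numerical Analysis 8, 487-509.
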